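# A SHORT PROOF OF THE METRIC SUBREGULARITY THEOREM FOR PIECEWISE LINEAR MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a multifunction between real normed spaces whose graph is a finite union of polyhedra, and let $\Gamma$ and $E$ be finite unions of polyhedra such that $S=F^{-1}(E)\cap\Gamma$ is nonempty. Zheng and Ng proved, in Banach spaces, that $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if the residual $d(E,F(x))+d(x,\Gamma)$ tends to infinity with $d(x,S)$. We give a short, self-contained proof. It rests on one lemma, proved by induction on the number of inequalities defining a polyhedron, and it uses neither Hoffman's error bound, nor generators of polyhedra, nor duality, nor completeness. The same argument gives local and bounded metric subregularity, and it identifies the exact residual level below which an error bound holds.

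**Key words.** piecewise linear multifunction, polyhedron, metric subregularity, error bound

**AMS subject classifications.** 49J53, 90C31

## 1. Introduction

An error bound estimates the distance to the solution set of a problem by a residual, which is usually much easier to compute. We consider such bounds for the constrained inclusion
$$F(x)\cap E\neq\emptyset,\qquad x\in\Gamma,$$
where $F:X\rightrightarrows Y$ is a multifunction between real normed spaces, $\Gamma\subset X$, and $E\subset Y$. Its solution set and its residual are
$$S:=F^{-1}(E)\cap\Gamma,\qquad r(x):=d(E,F(x))+d(x,\Gamma).$$
The distance between two sets is the infimum of the distances between their points, and $\inf\emptyset=\infty$. The inequality of interest is
$$d(x,S)\le\tau\, r(x). \tag{1.1}$$
We use the terminology of [9].

**Definition 1.1.** *For the pair $(\Gamma,E)$, the multifunction $F$ is called*

(a) *globally metrically subregular if* (1.1) *holds on $X$ for some $\tau>0$;*

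(b) *locally metrically subregular if* (1.1) *holds on $\{x: r(x)<\delta\}$ for some $\tau,\delta>0$;*

(c) *boundedly metrically subregular if* (1.1) *holds on each bounded subset of $X$, with $\tau$ depending on the subset.*

In finite dimensions, Hoffman [4] obtained a global bound for consistent systems of linear inequalities, and Robinson [6] obtained a local one for multifunctions whose graphs are finite unions of polyhedra. For the latter the global bound may fail: if $X=Y=\Gamma=\mathbb R$, $E=\{0\}$, and $F(x)=\{x,1\}$, then $d(x,S)=|x|$ while $r(x)=\min\{|x|,1\}$. Zheng and Ng [9, Theorem 3.2] showed that the only obstruction is the one seen here. If $X,Y$ are Banach spaces, $\mathrm{Gr}(F)$, $\Gamma$, $E$ are finite unions of polyhedra, and $S\ne\emptyset$, then (a) is equivalent to
$$\lim_{d(x,S)\to\infty}r(x)=\infty. \tag{1.2}$$
Condition (1.2) means that $d(\cdot,S)$ is bounded on $\{x:r(x)\le t\}$ for every real $t$. Under the same assumptions, (b) and (c) always hold [9, Theorem 3.3].

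The proof in [9] uses Hoffman's bound and the stability of polyhedra under sums and projections to replace both sides of (1.1) by scalar piecewise linear functions. These are then compared [9, Theorem 3.1] by splitting off a finite dimensional part of each piece, representing that part by generating points and directions, and classifying the generators. For piecewise affine functions on $\mathbb R^n$, global error bounds were characterized by Gowda [3] through the recession function, and by Dolgopolik [2], whose tools include min-max representations and the theorems of Hoffman and Motzkin. The standard route to the local bound, due to Robinson, treats each convex piece by the Lipschitz theorem of Walkup and Wets [7]. In Banach spaces that theorem, and the closedness of the domain of each piece, require separate proofs; see [1, Theorem 2.207] and [5].

Our aim is to prove the theorem of Zheng and Ng without any of these results. We move a point of a polyhedron along a segment on which the residual does not exceed its initial value. Either the segment ends at a prescribed residual vector, or it meets a face, where we start again. Only finitely many residual vectors can occur at the end, and for finitely many vectors a linear bound is the same thing as boundedness together with vanishing at zero.

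Two ingredients are borrowed. The reduction to finitely many convex pieces goes back to Robinson [6] and is also used in [9]. The step of moving toward an affine minimizer and stopping at the boundary is the minor cycle of Wolfe's nearest point algorithm [8]. Our contribution is the observation that this step, with an estimate of the distance travelled, suffices for the whole theorem.

Section 2 contains the definitions and the lemma. Section 3 proves the global, local, and bounded results. Section 4, which is not needed for those proofs, determines the residual level below which (1.1) holds and recovers [9, Theorem 3.1].

## 2. Preliminaries

All spaces are real normed spaces, and products carry the sum norm.

**Definition 2.1.** *A polyhedron in $Z$ is a set defined by finitely many inequalities $\langle z_i^*,z\rangle\le\alpha_i$, with $z_i^*\in Z^*$ and $\alpha_i\in\mathbb R$. A multifunction $F:X\rightrightarrows Y$ is piecewise linear if its graph $\mathrm{Gr}(F)$ is a finite union of polyhedra in $X\times Y$.*

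**Lemma 2.1.** *Let $Q$ be a polyhedron in $Z$, and let $A$ be a linear map from $Z$ into a finite dimensional normed space $W$. Then there exist $c\ge0$ and a finite set $V\subset W$ such that for every $z\in Q$ there is $z'\in Q$ with*
$$Az'\in V,\qquad \|Az'\|\le\|Az\|,\qquad \|z-z'\|\le c\|Az\|. \tag{2.1}$$

*Proof.* We prove the assertion, by induction on $m\ge 0$, for all sets
$$Q=\{z\in L:\ f_1(z)\le0,\dots,f_m(z)\le0\},$$
where $L$ is an affine subspace of $Z$ and the $f_i$ are affine functions. We may assume that $Q\neq\emptyset$. Each set $Q_i:=\{z\in Q:f_i(z)=0\}$ is defined by $m-1$ inequalities in the affine subspace $L\cap f_i^{-1}(0)$. So the assertion holds for $Q_i$, with some $c_i$ and $V_i$.

Let $v$ be an element of least norm in the affine subspace $A(L)$ of $W$, and let $L_0:=L-L$. By lifting a basis of $A(L_0)$, choose a linear map $B:A(L_0)\to L_0$ such that $AB$ is the identity. It is bounded because its domain is finite dimensional. Put
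$$c:=2\|B\|+\max\{0,c_1,\dots,c_m\},\qquad V:=\{v\}\cup V_1\cup\dots\cup V_m.$$

Given $z\in Q$, let $w:=z-B(Az-v)$. Then $w\in L$ and $Aw=v$. Since $\|v\|\le\|Az\|$, every point $u$ of the segment $[z,w]$ satisfies
$$\|Au\|\le\|Az\|,\qquad \|z-u\|\le2\|B\|\,\|Az\|. \tag{2.2}$$
If $w\in Q$, which is always the case when $m=0$, take $z':=w$. Otherwise let $u$ be the last point of $[z,w]$ that lies in $Q$. Some $f_i$ vanishes at $u$, since otherwise one could go further. Thus $u\in Q_i$, and there is $z'\in Q_i$ with
$$Az'\in V_i,\qquad\|Az'\|\le\|Au\|,\qquad\|u-z'\|\le c_i\|Au\|.$$
Together with (2.2), this gives (2.1). ∎

*Remark.* The Walkup–Wets theorem [7] and the closedness of $A(Q)$ would allow $V$ to be a single point. Asking only for a finite set is what makes both facts unnecessary.

## 3. Metric subregularity of piecewise linear multifunctions

From now on, $F:X\rightrightarrows Y$ is piecewise linear, and $\Gamma\subset X$ and $E\subset Y$ are finite unions of polyhedra. Note that $r=\infty$ outside $\mathrm{Dom}(F):=\{x:F(x)\ne\emptyset\}$. We first compare $r$ with an arbitrary Lipschitz function. The results of this section need only the case $\ell=\infty$; finite $\ell$ is used in section 4.

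**Theorem 3.1.** *Let $0<\ell\le\infty$, and let $\psi:\mathrm{Dom}(F)\to\mathbb R$ be Lipschitz. Suppose that $\psi\le0$ on $S$ and that $\psi$ is bounded above on $\{x:r(x)\le t\}$ for each $t<\ell$. Then there exists $\tau>0$ such that*
$$\psi(x)\le\tau\,r(x)\quad\text{whenever } r(x)<\ell.$$

*Proof.* Write $\mathrm{Gr}(F)$ and $\Gamma\times E$ as finite unions of polyhedra in $X\times Y$. Since
$$r(x)=\inf\{\|(x,y)-h\|:\ y\in F(x),\ h\in\Gamma\times E\}, \tag{3.1}$$
it suffices to fix one piece $G$ of $\mathrm{Gr}(F)$ and one piece $H$ of $\Gamma\times E$, and to find $\tau$ such that
$$\psi(x)\le\tau\|(x,y)-h\|\quad\text{for all }(x,y,h)\in G\times H\text{ with }\|(x,y)-h\|<\ell. \tag{3.2}$$
Indeed, one then takes the largest of these finitely many constants and passes to the infimum in (3.1).

Let $N$ be the common kernel of the finitely many functionals defining $H$. Then $H+N=H$, and $W:=(X\times Y)/N$ with the quotient norm is a finite dimensional normed space. Define a linear map into $W$ by
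$$A(x,y,h):=(x,y)-h+N.$$
For $z=(x,y,h)\in G\times H$, the norm $\|Az\|$ is the distance from $(x,y)$ to $h+N$, and $h+N\subset\Gamma\times E$. Hence
$$r(x)\le\|Az\|\le\|(x,y)-h\|,\qquad\text{and}\qquad Az=0\ \Longrightarrow\ x\in S. \tag{3.3}$$

Take $c$ and $V$ from Lemma 2.1 for $Q:=G\times H$. Let $v\in V$ with $\|v\|<\ell$. By (3.3) and the hypotheses, $\psi(x')$ is bounded above as $z'=(x',y',h')$ ranges over $Q\cap A^{-1}(v)$, and it is at most $0$ if $v=0$. Since $V$ is finite, there is $K>0$ such that
$$\psi(x')\le K\|Az'\|\quad\text{for all }z'\in Q\text{ with }Az'\in V\text{ and }\|Az'\|<\ell.$$
Now let $z=(x,y,h)$ be as in (3.2), choose $z'$ as in (2.1), and let $\lambda$ be a Lipschitz constant of $\psi$. Then $\|Az'\|\le\|Az\|<\ell$, and so
$$\psi(x)\le\psi(x')+\lambda\|z-z'\|\le(K+\lambda c)\|Az\|\le(K+\lambda c)\|(x,y)-h\|.$$
This is (3.2). ∎

The next two results are Theorems 3.2 and 3.3 of [9], here for normed spaces.

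**Theorem 3.2.** *Suppose that $S\neq\emptyset$. Then $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if* (1.2) *holds.*

*Proof.* If (1.1) holds on $X$, then $d(\cdot,S)\le\tau t$ on $\{x:r(x)\le t\}$, which gives (1.2). Conversely, under (1.2), Theorem 3.1 applies with $\psi=d(\cdot,S)$ and $\ell=\infty$. It gives (1.1) wherever $r$ is finite, and (1.1) is trivial elsewhere. ∎

**Theorem 3.3.** *Suppose that $S\neq\emptyset$. For each $\rho>0$ there exists $\tau>0$ such that* (1.1) *holds whenever $d(x,S)\le\rho$ or $r(x)<\rho/\tau$. In particular, $F$ is boundedly and locally metrically subregular for $(\Gamma,E)$.*

*Proof.* Theorem 3.1, applied with $\ell=\infty$ to the bounded function $\psi=\min\{\rho,d(\cdot,S)\}$, gives $\min\{\rho,d(x,S)\}\le\tau r(x)$ on $X$. In either of the two stated cases the minimum equals $d(x,S)$. Finally, $d(\cdot,S)$ is bounded on bounded sets. ∎

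*Remark.* Nothing is lost by assuming $S\neq\emptyset$. If $S=\emptyset$, both conditions in Theorem 3.2 say that $r\equiv\infty$. Also, Theorem 3.1 with $\psi\equiv1$ gives $\inf r>0$, so the local bound holds vacuously.

## 4. The threshold for the error bound

For $\psi:\mathrm{Dom}(F)\to\mathbb R$, put
$$\liminf_{\psi(x)\to\infty}r(x):=\sup_{M>0}\,\inf\{r(x):\ \psi(x)>M\}.$$
This equals $\infty$ if $\psi$ is bounded above. The following theorem carries the scalar threshold result [9, Theorem 3.1(ii), (iii)] over to multifunctions.

**Theorem 4.1.** *Let $\psi:\mathrm{Dom}(F)\to\mathbb R$ be Lipschitz with $\psi\le0$ on $S$, and let $\ell:=\liminf_{\psi(x)\to\infty}r(x)$. Then*

(i) *$\ell>0$, and there exists $\tau>0$ such that $\psi(x)\le\tau r(x)$ whenever $r(x)<\ell$;*

(ii) *if $\ell<\infty$, then $\psi$ is unbounded above on $\{x:r(x)=\ell\}$.*

*Proof.* (i) Theorem 3.1 gives $\min\{1,\psi\}\le\tau_1r$ for some $\tau_1>0$, so $\ell\ge1/\tau_1$. By the definition of $\ell$, the function $\psi$ is bounded above on $\{x:r(x)\le t\}$ for each $t<\ell$. Apply Theorem 3.1 again.

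(ii) By (3.1), there are $z_n=(x_n,y_n,h_n)\in\mathrm{Gr}(F)\times(\Gamma\times E)$ with $\psi(x_n)\to\infty$ and $\|(x_n,y_n)-h_n\|\to\ell$. Pass to a subsequence lying in one piece $G\times H$. With the notation of the proof of Theorem 3.1, choose $z_n'=(x_n',y_n',h_n')$ as in (2.1), and pass to a further subsequence on which $Az_n'$ is a fixed $v\in V$. By (2.1) and (3.3), $r(x_n')\le\|v\|\le\ell$ and $\|x_n-x_n'\|$ is bounded. Hence $\psi(x_n')\to\infty$. By (i), $r(x_n')<\ell$ is possible for only finitely many $n$. ∎

For $S\ne\emptyset$ and $\psi=d(\cdot,S)$, the theorem says that (1.1) holds with one constant on $\{x:r(x)<\ell\}$ and, if $\ell$ is finite, with no constant on $\{x:r(x)\le\ell\}$. We finish by recovering the scalar comparison theorem [9, Theorem 3.1].

**Corollary 4.1.** *Let a polyhedron $P\subset X$ be the union of polyhedra $P_1,\dots,P_m$. Let $\phi,\psi:P\to[0,\infty)$ each agree on every $P_i$ with a continuous affine function, and suppose that $\psi(x)=0$ whenever $\phi(x)=0$. Put*
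$$\ell:=\liminf_{\psi(x)\to\infty}\phi(x),\qquad \kappa:=\inf\{\phi(x):\ x\in P_i\text{ for some $i$ with }0\notin\phi(P_i)\}.$$
*Then $\ell>0$, $\kappa\le\ell$, and $\psi\le\tau\phi$ on $\{x\in P:\phi(x)<\ell\}$ for some $\tau>0$. If $\ell<\infty$, then $\psi$ is unbounded on $\{x\in P:\phi(x)=\ell\}$.*

*Proof.* Let $F(x):=\{\phi(x)\}$ on $P$ and $F(x):=\emptyset$ elsewhere, and let $\Gamma:=X$ and $E:=\{0\}$. Then $F$ is piecewise linear, $r=\phi$ on $P$, and $S=\phi^{-1}(0)$. The function $\psi$ is Lipschitz on $P$, since each segment in $P$ splits into finitely many subsegments, each contained in some $P_i$. Thus Theorem 4.1 gives everything except $\kappa\le\ell$.

If $\phi(x)<\kappa$, then $x$ lies in a piece $P_i$ containing a zero $x_0$ of $\phi$. For small $s>0$, the point $x_s:=x_0+s(x-x_0)\in P_i$ satisfies $\phi(x_s)=s\phi(x)<\ell$ and $\psi(x_s)=s\psi(x)$. Hence $\psi(x)\le\tau\phi(x)$. So $\psi$ is bounded on $\{x\in P:\phi(x)\le t\}$ for every $t<\kappa$, and therefore $\kappa\le\ell$. ∎

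The number $\kappa$ is the constant $\kappa_\psi(\phi)$ of [9], which is defined there as a minimum over the generating points of the same pieces. The two agree because a nonnegative affine function cannot decrease along a ray.
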